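# The Price of Efficient Channel Exploration and Exploitation with Heterogeneous Sensing: Regret Exponent $1-\Theta(1/K)$ under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user senses $M$ of $N$ independent channels with imperfect detectors and accesses up to $K$ of those sensed free. For detectors that differ across channels, Zhang, Jiang, Tan and Slevinsky obtain logarithmic regret with a rule that examines all $\binom NM$ sensing sets in every slot. This paper shows what it costs to remove that enumeration. The case of known channel statistics is treated first. Finding the best sensing set, which is easy for $K=1$, is proved NP-hard for every fixed $K\ge2$. The case of unknown statistics is treated next, for rules with polynomial average work per slot. Assume the randomized Exponential Time Hypothesis (ETH), let $K$ be fixed and sufficiently large, and let all detector error probabilities be at most $0.1$. Then the best exponent $\alpha$ in a regret bound $\mathrm{poly}(N)\,t^\alpha$ is $1-\Theta(1/K)$, although exponent $1/2$ is attainable up to logarithms with more work. Likewise, in a logarithmic bound valid at all times, the best dependence on the reward gap $\Delta$ is $\Delta^{-\Theta(K)}$. The upper bounds are unconditional.

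***Keywords*** – Cognitive radio; imperfect sensing; bandit problem; regret; computational lower bound.

## I. Introduction

In opportunistic spectrum access, a secondary user must learn which primary channels are often free while it is using them. The loss from learning, called *regret*, is commonly studied through multi-armed bandit models [2]. Zhang, Jiang, Tan and Slevinsky [1] add sensing errors and a limited access demand $K$. When only $M<N$ channels can be sensed, this gives a bi-level problem: the user chooses a set to sense, and then chooses among the channels sensed free. For homogeneous detectors, the rule in [1] keeps one index per channel. For heterogeneous detectors, the authors ask whether a similar rule exists, and then adopt a rule with one index for each of the $\binom NM$ sets.

Later work on combinatorial bandits gives regret polynomial in $N$, provided that an oracle solves the underlying optimization problem [3]–[5]. The optimization problem of [1] is studied in [6], [7]. Arefi [7] solves it in polynomial time when $K=1$ or when $M$ or $N-M$ is bounded, and gives a suboptimal algorithm otherwise. For $K=1$, a greedy choice is optimal [8], [9]. Approximation schemes for maximizing the expected sum of the $K$ largest selected variables are given in [10], [11]. They are polynomial for each fixed accuracy, whereas sublinear regret needs an accuracy that improves with time. The hardness results that we know of [4], [9], [11] use more general rewards or constraints than those of [1].

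This work shows that the obstacle met in [1] is computational, and that its size is governed by $K$. Two cases are considered.

- **Case I: the channel statistics are known.** The best sensing set is NP-hard to find for every fixed $K\ge2$. Accuracy $\varepsilon$ can be reached in time about $\varepsilon^{-(K-1)}$, up to polynomial factors. Under randomized ETH, the exponent must grow linearly with $K$.
- **Case II: the statistics are unknown.** Allow work $t^w$, up to polynomial factors, in the first $t$ slots, and let detector error probabilities be at most $0.1$. Under randomized ETH there is an absolute constant $C$ such that, for $K\ge Cw$, the best regret exponent lies between $1-Cw/K$ and $1-w/(K-1)$.

The lower bounds rest on two constructions. First, $K-1$ auxiliary channels make the throughput test $\Theta(K)$ power sums of the sensed-free probabilities. Second, a formula with $n$ clauses is encoded in those power sums with only $O(n/K)$ bits of precision. The role of power sums for sums of Bernoulli variables is familiar from [12]. The closest hardness result is the NP-hardness of Moments Subset Sum [13], but our application needs the precision bound as well. We also use random isolation [14]. The upper bounds adapt approximate Pareto sets [15], optimistic estimates [3], and updates at doubling times [16].

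Sections II and III treat the two cases. Section IV compares the guarantees, and Section V concludes. Proofs are in the appendices.

## II. Case I: with Known Channel Statistics

We use the model of [1], with unit reward for each successful access. Channel $i$ is free with probability $\theta_i$. Its detector has detection probability $P_d^i$ and false-alarm probability $P_f^i<P_d^i$. States and sensing errors are independent across channels and slots. Put $a_i=1-P_f^i$, $b_i=1-P_d^i$, and

$$p_i=a_i\theta_i+b_i(1-\theta_i),\qquad v_i=\frac{a_i\theta_i}{p_i},\tag{1}$$

with $v_i=0$ if $p_i=0$. Thus $p_i$ is the probability that Channel $i$ is sensed free. The *value* $v_i$ is the probability that it is free, given that it is sensed free.

In each slot the user senses a set $\mathcal M$ of $M$ channels and accesses up to $K$ sensed-free channels. Let $F(\mathcal M)$ be the expected sum of the $K$ largest values among the sensed-free channels of $\mathcal M$, or of all of them if there are fewer than $K$. The genie-aided rule earns $F^*=\max_{|\mathcal M|=M}F(\mathcal M)$ per slot.

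We call a network *standard* if $P_f^i\le0.1$ and $P_d^i\ge0.9$ for all $i$. Inputs are rational, and $L$ denotes their total bit length. The integer $K$ is fixed, as is the integer $w$ of Section III. In the theorems and proofs, polynomials and implied constants may depend on $K$ and $w$. Constants called *absolute* do not.

### A. Single Channel Access at a Slot ($K=1$)

For a set $\mathcal A$, let $h_k(\mathcal A)$ be its expected reward with access demand $k$, and let $h_0=0$. If $v_i$ is at least every value in $\mathcal A$, then

$$h_k(\mathcal A\cup\{i\})=(1-p_i)h_k(\mathcal A)+p_i\big(v_i+h_{k-1}(\mathcal A)\big).\tag{2}$$

For $K=1$, it therefore suffices to scan the channels by increasing value and retain one best set of each size. This recovers the known polynomial-time solvability [7]–[9].

### B. Multiple Channel Access at a Slot ($K>1$)

Now a set is described by $K$ numbers. Algorithm 1 discretizes $K-1$ of them. For $K=1$ it is the exact method above.

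**Algorithm 1: Selection of a Sensing Set with Accuracy $\varepsilon\in(0,1]$**

1. Number the channels so that $v_1\le\dots\le v_N$. Set $\mathcal F=\{\emptyset\}$.
2. For $i=1,\dots,N$:
   - For each $\mathcal A\in\mathcal F$ with $|\mathcal A|<M$, add $\mathcal A\cup\{i\}$ to $\mathcal F$, using (2).
   - Group the sets by their size and by the integers $\lfloor Nh_k/\varepsilon\rfloor$, $1\le k<K$. In each group retain one set with the largest $h_K$.
3. Return a retained set of size $M$ with the largest $h_K$.

**Theorem 1.** *Algorithm 1 returns a set with $F(\mathcal M)\ge F^*-\varepsilon$ in time $\mathrm{poly}(L,\ln(1/\varepsilon))\,\varepsilon^{-(K-1)}$.*

*Proof:* See Appendix A.

Exact optimization becomes hard as soon as a second access is allowed.

**Theorem 2.** *For every fixed $K\ge2$, finding an optimal sensing set in a standard network is NP-hard.*

*Proof:* See Appendix B.

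Theorem 2 alone does not limit regret, because its reward differences can be too small to matter. We need the dependence on $\varepsilon$.

*Randomized ETH* states that, for some $\delta_0>0$, no bounded-error randomized algorithm solves 3-SAT with $\nu$ variables in time $O(2^{\delta_0\nu})$. By the sparsification lemma [17], it implies the following form. There is an absolute constant $\delta>0$ such that no such algorithm solves 3-SAT with $n$ *clauses* in time $O(2^{\delta n})$.

**Theorem 3.** *Assume randomized ETH. There is an absolute constant $C$ such that, for every fixed $K\ge C$, no randomized algorithm running in time $\mathrm{poly}(L)\,\varepsilon^{-K/C}$ finds, on every standard network and for every $\varepsilon\in(0,1]$, a set with $F(\mathcal M)\ge F^*-\varepsilon$ with probability at least $2/3$.*

*Proof:* See Appendix C.

## III. Case II: with Unknown Channel Statistics

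A rule now receives $N$, $M$ and the detector parameters, but not the $\theta_i$. It may use randomization, sensing results and acknowledgments. Its regret $R(t)$ is $tF^*$ minus its expected reward in the first $t$ slots.

For an integer $w\ge1$, a rule is *$w$-efficient* if, for every $t$, it uses at most $t^w\,\mathrm{poly}(L,\ln t)$ bit operations in the first $t$ slots. Thus $w=1$ means polynomial average work per slot.

A *list* $\mathcal L$ is an ordered set of $M$ channels. Playing it means sensing those channels and accessing the first $K$ that are sensed free, or all of them if there are fewer. Let $F(\mathcal L)$ be its expected reward. The *gap* $\Delta$ is the smallest positive value of $F^*-F(\mathcal L)$, with $\Delta=1$ if there is none.

### A. An Efficient Rule

Let $T_i$ and $Y_i$ count the earlier slots in which Channel $i$ was sensed and sensed free, respectively. Put

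$$\gamma=\min_i\,(P_d^i-P_f^i),\qquad \beta=\min\Big\{1,\frac{w}{K-1}\Big\},$$

with $\beta=1$ for $K=1$. In a standard network, $\gamma\ge0.8$.

**Algorithm 2: Channel Sensing and Access in a Phase Starting at Slot $j$**

1. If $T_i=0$, set $U_i=1$. Otherwise compute a rational $r_i$ between $\sqrt{2\ln(j+1)/T_i}$ and twice that number. Let $U_i$ be $(Y_i/T_i-b_i+r_i)/(a_i-b_i)$, clipped to $[0,1]$.
2. Compute (1) with $U_i$ in place of $\theta_i$, and run Algorithm 1 with $\varepsilon=1/\lceil j^\beta\rceil$. Order the returned set by decreasing estimated value to obtain $\mathcal L$.
3. Play $\mathcal L$ for $1+\min_{i\in\mathcal L}T_i$ slots. Then update the counts and start the next phase.

**Theorem 4.** *Algorithm 2 is $w$-efficient. For every network and every $t\ge2$, it satisfies both*

$$R(t)=O\Big(\gamma^{-1}\sqrt{MNt\ln t}+t^{1-\beta}\ln t\Big),\qquad 
R(t)=O\Big(\Big(\frac{NM^2}{\gamma^2\Delta}+\Delta^{1-1/\beta}\Big)\ln t\Big).$$

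*Proof:* See Appendix D.

### B. A Lower Bound for All Efficient Rules

In each bound of Theorem 4, the second term comes from inexact optimization. Our main result shows that a term of this kind is unavoidable.

**Theorem 5.** *Assume randomized ETH. There is an absolute constant $C\ge8$ such that, for all fixed $w\ge1$ and $K\ge Cw$, no $w$-efficient rule satisfies*

$$R(t)\le \mathrm{poly}(N)\Big(t^{1-Cw/K}+\Delta^{-K/(Cw)}\ln t\Big)\tag{3}$$

*for all standard networks and all $t\ge2$.*

*Proof:* See Appendix E.

Let $\alpha(K,w)$ be the infimum of the exponents $\alpha$ for which some $w$-efficient rule has $R(t)\le\mathrm{poly}(N)\,t^\alpha$ on all standard networks at all times. Under randomized ETH, Theorems 4 and 5 give

$$1-\frac{Cw}{K}\le\alpha(K,w)\le1-\frac{w}{K-1}\qquad(K\ge Cw).$$

## IV. Performance Comparison

The table compares analytical guarantees on standard networks, for $K\ge3$. Factors polynomial in the input size are omitted. Logarithmic factors are also omitted, except in the gap-dependent bounds.

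| Rule | Work in $t$ slots | Regret |
|---|---|---|
| Algorithm 4 of [1], multiple-access version | $\binom NM t$ | $O(\ln t)$ for each fixed network |
| Oracle-based rule [4] | $t$ calls to an NP-hard problem | $\sqrt t$ |
| Algorithm 2, $w=\lceil (K-1)/2\rceil$ | $t^{\lceil (K-1)/2\rceil}$ | $\sqrt t$ and $\Delta^{-1}\ln t$ |
| Algorithm 2, $w=1$ | $t$ | $t^{1-1/(K-1)}$ and $\Delta^{-(K-2)}\ln t$ |
| Any rule, for $K\ge C$ under randomized ETH | $t$ | neither $t^{1-C/K}$ nor $\Delta^{-K/C}\ln t$ |

For $K\le3$, polynomial average work per slot already gives square-root regret up to logarithms. For large $K$, under randomized ETH, square-root regret takes work $t^{\Theta(K)}$.

All our hard networks have $P_f^i=0.1$, so heterogeneity in the detection probabilities alone causes the difficulty. With homogeneous detectors, the best set is found by sorting [1].

The lower bound is a worst-case statement about bounds that hold uniformly over networks and times. Its proof uses many rarely free channels and horizons exponential in $N$. It is consistent with $O(\ln t)$ regret on each fixed network.

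## V. Conclusion

With heterogeneous sensing, the access demand determines how far the enumeration in [1] can be improved. Exact selection is polynomial for $K=1$ and NP-hard for every fixed $K\ge2$. Under randomized ETH and for large fixed $K$, rules with polynomial average work per slot have optimal regret exponent $1-\Theta(1/K)$ on standard networks. The constant $C$ is large and depends on the constant in ETH. The exact exponent, and the first $K$ at which it exceeds $1/2$, are not determined here.

## Appendix A: Proof of Theorem 1

Let $\mathcal M^*$ be optimal, and put $\mathcal M_i^*=\mathcal M^*\cap\{1,\dots,i\}$. We claim that after iteration $i$, some retained set $\mathcal A$ has $|\mathcal A|=|\mathcal M_i^*|$ and

$$h_k(\mathcal A)\ge h_k(\mathcal M_i^*)-i\varepsilon/N\qquad(1\le k\le K).$$

This holds for $i=0$. For the inductive step, add Channel $i$ to the previous witness exactly when $i\in\mathcal M^*$. By (2), this does not increase the largest coordinate deficit. Replacing the result by the retained member of its group loses at most $\varepsilon/N$ in each coordinate. The claim follows, and $i=N$ gives the accuracy.

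There are at most $(M+1)(KN/\varepsilon+1)^{K-1}$ groups, and all numbers have polynomial bit length. This gives the running time. ∎

## Appendix B: Proof of Theorem 2

We first construct networks whose throughput measures the mismatch between two lists of numbers.

Fix $K\ge2$ and $D\ge1$, and put $u_j=9K+j$ for $1\le j\le D$. Let $1/\rho$ and $m$ be positive integers, with $m\rho$ below a sufficiently small constant. We are given rationals

$$p_1,\dots,p_{2m},\ q_1,\dots,q_m\in[\rho,3\rho],\qquad \sigma_1,\dots,\sigma_{2m}\in[0,\rho^2].$$

For $J\subset\{1,\dots,2m\}$ with $|J|=m$, define

$$y_j(J)=\sum_{i\in J}\ln(1+u_jp_i)-\sum_{k=1}^m\ln(1+u_jq_k).\tag{4}$$

**Lemma 1.** *One can construct in polynomial time a standard network with $M=m+K-1$. It has $2m$ item channels, with sensed-free probabilities $p_i$, and a set $\mathcal H$ of $K-1$ auxiliary channels. It has the following properties, with constants depending only on $K$ and $D$.*

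*(a) For every set $J$ of $m$ items,*

$$F(\mathcal H\cup J)=F_0-\Gamma(J)+\sum_{i\in J}\sigma_i+O\big((m\rho)^{K+1}\big).$$

*Here $F_0$ is independent of $J$, the function $\Gamma$ is independent of the $\sigma_i$, and $\Gamma(J)=\Theta(\max_j y_j(J)^2)$.*

*(b) Every sensing set that omits an auxiliary channel has $F\le F^*-\Omega(1)$.*

*(c) Distinct channel values differ by at least $\rho^{K+1}$.*

*Proof.* Any pair $(p,v)$ with $0<p\le0.1$ and $0<v<1$ is realized by

$$a=0.9,\qquad \theta=pv/0.9,\qquad b=p(1-v)/(1-\theta).$$

Since $\theta\le v$, we have $b\le p\le0.1$, so the detector is standard. It therefore suffices to specify such pairs.

*Auxiliary channels.* For $1\le k\le K-1$, put $\kappa_k=\sum_ju_j^2(1+u_j)^{K-1-k}$. Define $\alpha_0,\dots,\alpha_{K-1}$ by

$$\sum_{s=0}^{K-1}\alpha_sx^s=\lambda\sum_{k=1}^{K-1}\kappa_k(10x-9)^k,\tag{5}$$

where $\lambda>0$. For $s\ge1$,

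$$\alpha_s=\lambda10^s\sum_{k=s}^{K-1}\kappa_k\binom ks(-9)^{k-s}.$$

The terms alternate in sign and strictly decrease in magnitude, because $\kappa_{k+1}/\kappa_k<1/(9K)$ and $\binom{k+1}s/\binom ks\le K$. Hence $\alpha_s>0$. Choose $\lambda$ so that $\sum_{s\ge1}\alpha_s=0.1$. Auxiliary channel $s$ has sensed-free probability $0.1$ and value $\alpha_s+\dots+\alpha_{K-1}$.

For $0\le z\le K$, let $\phi(z)$ be the expected reward from $\mathcal H$ when $K-z$ accesses remain. With $B_s\sim\mathrm{Bin}(s,0.1)$,

$$\phi(z)=\sum_{s\ge1}\alpha_sE[\min\{K-z,B_s\}].$$

Substituting $x=0.9+0.1y$ in (5) gives $\sum_{s\ge1}\alpha_s\mathrm{Prob}(B_s=k)=\lambda\kappa_k$ for $1\le k\le K-1$. Thus, for $0\le z\le K-2$,

$$\phi(z+2)-2\phi(z+1)+\phi(z)=-\lambda\kappa_{K-1-z}=-\lambda\sum_ju_j^2(1+u_j)^z.$$

Also $\phi(1)=\phi(0)$, since $|\mathcal H|=K-1$. It follows that

$$\phi(z)=\phi(0)-\lambda\sum_j\big((1+u_j)^z-1-u_jz\big)\qquad(0\le z\le K).\tag{6}$$

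*Item channels.* Put $A_j=\prod_k(1+u_jq_k)=1+O(m\rho)$ and

$$\omega_i=\frac\rho2+\sigma_i+\lambda\sum_j\big(A_j\ln(1+u_jp_i)-u_jp_i\big)=\frac\rho2+O(m\rho^2).$$

Let $v_i$ be a multiple of $\rho^{K+1}$ within $\rho^{K+1}$ of $\omega_i/p_i$. It is computable in polynomial time and lies in $[1/7,2/3]$. So every item has priority over every auxiliary channel. The auxiliary values are distinct constants, which gives (c).

*Throughput.* Let $Z$ count the sensed-free items in $J$. If $Z\le K$, all of them are accessed, and $\mathcal H$ contributes (6) at $z=Z$. Using the same expressions when $Z=z>K$ causes an error of at most $c^z$, for a constant $c$. Since $\mathrm{Prob}(Z=z)\le(3m\rho)^z$, the expected error is $O((m\rho)^{K+1})$. This bound also covers the rounding of the values.

By independence, $E[(1+u_j)^Z]=A_je^{y_j}$. Therefore

$$F(\mathcal H\cup J)=\sum_{i\in J}\omega_i+\phi(0)-\lambda\sum_j\Big(A_je^{y_j}-1-u_j\sum_{i\in J}p_i\Big)+O\big((m\rho)^{K+1}\big).$$

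Substituting $\omega_i$ gives the formula in (a), with

$$F_0=\phi(0)+\frac{m\rho}2+\lambda\sum_j(1-A_j+A_j\ln A_j),\qquad 
\Gamma(J)=\lambda\sum_jA_j(e^{y_j}-1-y_j).$$

Since $y_j=O(m\rho)$, we have $\Gamma(J)=\Theta(\max_jy_j^2)$.

Finally, (a) gives $F^*\ge\phi(0)-O(m\rho)$. A set that omits an auxiliary channel earns at most $\sum p_iv_i$ over its members, which is at most $\phi(0)-\alpha_{K-1}/10+O(m\rho)$. This proves (b). ∎

We now reduce from equal-size Partition, which is NP-complete [18, problem SP12]. Given positive integers $s_1,\dots,s_{2m}$ with mean $\bar s$, it asks whether some $m$ of them sum to $m\bar s$. We may assume that $m$ is large.

Let $X=\max_i s_i$ and $\rho=(mX)^{-4}$. Apply Lemma 1 with

$$D=1,\qquad \sigma_i=0,\qquad p_i=\rho(1+s_i/X),\qquad q_k=\rho(1+\bar s/X).$$

Then

$$y_1(J)=\frac{u_1\rho}{X}\Big(\sum_{i\in J}s_i-m\bar s\Big)+O(m\rho^2).$$

The expression in parentheses is a multiple of $1/2$. Hence $\Gamma(J)=o(\rho^2/X^2)$ for a solution, and $\Gamma(J)=\Omega(\rho^2/X^2)$ for every other $J$. The error in Lemma 1(a) is $O((m\rho)^3)=o(\rho^2/X^2)$. If a solution exists, every optimal sensing set therefore consists of $\mathcal H$ and a solution. ∎

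## Appendix C: Proof of Theorem 3

The next lemma stores a formula in a few moment equations with small integers.

**Lemma 2.** *Fix $d\ge1$ and put $D=4d$. From a 3-CNF formula with $n$ clauses, $n$ sufficiently large, one can compute in polynomial time an integer $X=2^{18n/d^2+O(1)}$ and integers*

$$c_k\in(X,2X],\qquad g_k,g_k'\in[-X^{5d},X^{5d}]\qquad(1\le k\le m),$$

*where $m=O(n)$, with the following properties. For $z\in\{0,1\}^m$, let*

$$I_e(z)=\sum_{k=1}^m(z_kg_k-g_k')\,c_k^e.$$

*(a) If the formula is satisfiable, some $z$ has $I_e(z)=0$ for all $0\le e<D$.*

*(b) If $I_e(z)=0$ for all $0\le e<d$, a satisfying assignment can be read from $z$.*

*Proof.* *Step 1: a sparse linear system.* We may assume that each clause has three literal occurrences. Introduce a binary unknown for the truth value of each occurrence, and two binary slack unknowns per clause. There are $5n$ unknowns.

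For each clause, require that its three truth values minus its two slack unknowns sum to $1$. For consecutive occurrences of a variable, require $z-z'=0$ if their signs agree, and $z+z'=1$ otherwise. Every satisfying assignment gives a solution, and every solution gives a satisfying assignment.

Put the clause equations in one class. Put the consistency equations of each variable alternately in a second and a third class. Each class has at most $3n$ equations, and each unknown occurs in at most one equation per class. At a binary point, every residual (left side minus right side) has magnitude at most $3$.

*Step 2: an array of equations.* Take an array with $3d$ rows and $d$ columns, and give each class $d$ rows. Distribute its equations over those rows, with at most $\ell=\lceil3n/d^2\rceil$ in each cell. Within each cell, add the equations with multipliers $1,4,4^2,\dots$.

Let $E_{r,s}(z)$ be the residual of the combined equation in row $r$ and column $s$. Then $|E_{r,s}(z)|<4^\ell$. It vanishes exactly when all equations in the cell hold, since a nonzero individual residual is not divisible by $4$. Each unknown occurs in at most three cells, which lie in different rows.

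*Step 3: one modulus for each row.* Put

$$\mu_r=1+r\,D!\,4^\ell\quad(1\le r\le3d),\qquad Q=\prod_r\mu_r,\qquad X=\mu_{3d}^3.$$

Each $\mu_r$ is coprime to $D!$. The moduli are pairwise coprime, because a prime dividing two of them would divide their difference and hence $D!$. Also $Q\le X^d$, and $X$ has the stated size.

For an unknown $z_k$, set $g_k'=0$. By the Chinese remainder theorem, choose $g_k\in[0,Q)$ and $c_k\in(X,2X]$ as follows.

- If $z_k$ occurs in cell $(r,s)$, then modulo $\mu_r$, the integer $g_k$ equals its coefficient there, and $c_k\equiv X+s$.
- If $z_k$ does not occur in row $r$, then $g_k\equiv0\pmod{\mu_r}$, and no condition is placed on $c_k$.

At most three congruences constrain $c_k$, so an interval of length $X$ suffices. This is the step that keeps the precision low.

For each column $s$, add an index $k$ with $c_k=X+s$ and $g_k=0$. Choose $g_k'\in[0,Q)$ congruent, modulo each $\mu_r$, to the right side of cell $(r,s)$.

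For a polynomial $f$, let

$$\Lambda_z(f)=\sum_{k=1}^{5n+d}(z_kg_k-g_k')f(c_k).$$

By construction, for every $f\in\mathbb Z[x]$ and every row $r$,

$$\Lambda_z(f)\equiv\sum_{s=1}^dE_{r,s}(z)f(X+s)\pmod{\mu_r}.\tag{7}$$

*Step 4: correction terms.* Put $H=\lfloor\log_2X^D\rfloor$. For each $s=1,\dots,D$, add $H+1$ indices with $c_k=X+s$, $g_k'=0$, and weights $g_k$ equal to

$$Q,\ 2Q,\ \dots,\ 2^{H-1}Q,\ -2^HQ.$$

Their subset sums include $Qy$ for every integer $y$ with $|y|<2^H$. All weights have magnitude at most $X^{d+D}=X^{5d}$, and the total number of indices is $O(n)$.

*Proof of (a).* Take a solution of the linear system. By (7), $Q$ divides $\Lambda_z(f)$ for all $f\in\mathbb Z[x]$.

Let $f_1,\dots,f_D$ be the Lagrange polynomials for the nodes $X+1,\dots,X+D$:

$$f_s(x)=(-1)^{D-s}\binom{x-X-1}{s-1}\binom{x-X-s-1}{D-s}.$$

They take integer values at integers, and $D!f_s\in\mathbb Z[x]$. Since $Q$ is coprime to $D!$, the integer $\Lambda_z(f_s)$ is divisible by $Q$. Moreover, for large $n$,

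$$|\Lambda_z(f_s)|/Q\le(5n+d)X^{D-1}<2^H.$$

Choose the correction weights at node $X+s$ to sum to $-\Lambda_z(f_s)$. The full sum $\sum_{k\le m}(z_kg_k-g_k')f(c_k)$ then vanishes for each $f=f_s$. Hence it vanishes for every polynomial of degree less than $D$.

*Proof of (b).* Fix a cell $(r,s)$, and take

$$f(x)=\prod_{1\le s'\le d,\ s'\ne s}(x-X-s').$$

Its degree is $d-1$, so the full sum vanishes for $f$. The correction terms are multiples of $Q$. Thus (7) gives $E_{r,s}(z)f(X+s)\equiv0\pmod{\mu_r}$.

The integer $f(X+s)$ is coprime to $\mu_r$, and $|E_{r,s}(z)|<\mu_r$. Therefore $E_{r,s}(z)=0$. This holds in every cell, so $z$ solves the linear system. ∎

We now combine the two constructions.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. For fixed $K\ge8$ and sufficiently large $n$, a randomized polynomial-time procedure maps a 3-CNF formula with $n$ clauses to a standard network with $N=O(n)$. If the formula is satisfiable, then:*

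*(a) a satisfying assignment can be read in polynomial time from every sensing set with $F(\mathcal M)\ge F^*-2^{-C_1n/K}$;*

*(b) with probability at least $0.9$, the network has $\Delta\ge2^{-C_1n/K}$.*

*Proof.* Apply Lemma 2 with $d=\lfloor K/8\rfloor$. Since $X$ is exponential in $n$ and $m=O(n)$, every fixed power of $m$ is $X^{o(1)}$. Put

$$\eta=X^{-8},\qquad \zeta=X^{-19d},\qquad \rho=X^{-7},\qquad \tau=X^{-56d}.$$

For each $k\le m$, create two items, with sensed-free probabilities $\eta c_k$ and $\eta(c_k+\zeta g_k)$. Set $q_k=\eta(c_k+\zeta g_k')$. All these numbers lie in $[\rho,3\rho]$.

Draw the $\sigma_i$ independently and uniformly from $\{\tau,2\tau,\dots,20m\tau\}$. They lie in $[0,\rho^2]$. Apply Lemma 1 with $D=4d$.

Consider any set $J$ of $m$ items. It may contain both or neither of the items in a pair. Let $z_k=1$ if it contains the second item of pair $k$, and $z_k=0$ otherwise. For $1\le e\le D$, the binomial theorem gives

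$$S_e(J):=\sum_{i\in J}p_i^e-\sum_kq_k^e=\eta^e\big(n_e+e\zeta I_{e-1}(z)\big)+O(mX^{-28d}).\tag{8}$$

Here $n_e$ is an integer, and $n_e=0$ if $J$ contains exactly one item from each pair. The remainder bound uses $(\zeta X^{5d})^2=X^{-28d}$. Expanding the logarithms in (4) gives

$$y_j(J)=\sum_{e=1}^D\frac{(-1)^{e-1}u_j^e}{e}S_e(J)+O(mX^{-28d}),\tag{9}$$

because $\rho^{D+1}\le X^{-28d}$. The coefficient matrix in (9) is a scaled Vandermonde matrix. It is invertible and depends only on $K$.

*Proof of (a).* Take $z$ from Lemma 2(a), and select one item from each pair accordingly. By (8) and (9), this set has

$$\Gamma(J)=O(m^2X^{-56d}).$$

Now suppose that $J$ does not yield a satisfying assignment. By Lemma 2(b), $I_{e-1}(z)\ne0$ for some $1\le e\le d$. For this $e$,

$$\zeta\le|e\zeta I_{e-1}(z)|=O(mX^{-13d})=o(1).$$

Whether or not $n_e=0$, it follows that $|n_e+e\zeta I_{e-1}(z)|\ge\zeta$. By (8), $|S_e(J)|\ge X^{-27d}/2$. Inverting (9) gives $\max_j|y_j(J)|=\Omega(X^{-27d})$, so

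$$\Gamma(J)=\Omega(X^{-54d}).$$

The sum of the $\sigma_i$ is $O(m^2\tau)$. Since $K\ge8d$, the error in Lemma 1(a) is $O(m^{K+1}X^{-56d-7})=o(\tau)$. Together with Lemma 1(b), this shows that every sensing set with $F\ge F^*-X^{-55d}$ yields a satisfying assignment.

*Proof of (b).* Put $\Phi(J)=-\Gamma(J)+\sum_{i\in J}\sigma_i$. For each item $i$, consider

$$\max_{J\ni i}\Phi(J)-\max_{J\not\ni i}\Phi(J).$$

Given the other random choices, this difference is $\sigma_i$ plus a constant. Its magnitude is below $\tau/2$ with probability at most $1/(20m)$. With probability at least $0.9$, this occurs for none of the $2m$ items.

In that event, the maximizer of $\Phi$ exceeds every other $J$ by at least $\tau/2$, since the two sets differ in some item. By Lemma 1, the optimal sensing set exceeds every other sensing set by at least $\tau/3$. Every list on another set therefore loses at least $\tau/3$.

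Consider next a suboptimal list on the optimal set. For some sensing result it accesses $K$ channels and omits a sensed-free channel whose value exceeds one of theirs. It makes the same mistake when exactly these $K+1$ channels are sensed free. That result has probability at least

$$\rho^{K+1}(0.9)^{K-1}(1-3\rho)^m=\Omega(\rho^{K+1}).$$

By Lemma 1(c), the mistake costs at least $\rho^{K+1}$. No sensing result gives the list an advantage over the genie-aided rule. Hence $\Delta=\Omega(X^{-14(K+1)})$.

Finally, $d\ge K/16$, so $\log_2X\le4608\,n/K^2+O(1)$. For large $n$, both $X^{-55d}$ and the bound on $\Delta$ are at least $X^{-16K}$. Thus (a) and (b) hold with $C_1=10^5$. ∎

To prove Theorem 3, set $C=\max\{8,5C_1/\delta\}$. Run the supposed algorithm on the network of Lemma 3, with $\varepsilon=2^{-\lceil C_1n/K\rceil}$. Accept if its output yields a satisfying assignment. This decides 3-SAT with bounded error in time $\mathrm{poly}(n)\,2^{C_1n/C}=O(2^{\delta n})$, a contradiction. ∎

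## Appendix D: Proof of Theorem 4

Each completed phase doubles $T_i+1$ for some channel. So $O(N\ln t)$ phases start by Slot $t$. By Theorem 1, each needs work at most $t^w\,\mathrm{poly}(L,\ln t)$, since $\beta(K-1)\le w$. Hence the rule is $w$-efficient.

A phase starting at Slot $j$ lasts at most $j$ slots. During it, each $T_i+1$ at most doubles, where $T_i$ now denotes the running count.

Call $j$ *good* if, for every $i$ and every $1\le s\le j$, the mean of the first $s$ sensing results of Channel $i$ is within $\sqrt{2\ln(j+1)/s}$ of $p_i$. By Hoeffding's inequality, $j$ fails to be good with probability at most $2Nj^{-3}$. Phases starting at such slots contribute at most $\sum_j Kj\cdot2Nj^{-3}=O(N)$ to the regret.

At the start of any other phase,

$$0\le U_i-\theta_i=O\Big(\gamma^{-1}\sqrt{\ln t/(T_i+1)}\Big).$$

Write $F_U$ for rewards computed with $U$ in place of $\theta$. Both quantities in (1) are nondecreasing in $\theta_i$, so $F_U^*\ge F^*$.

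Changing the state and sensing result of one channel changes the reward of a fixed list by at most $1$. The laws of that pair under $\theta_i$ and $U_i$ are at total variation distance $U_i-\theta_i$. Consequently,

$$F^*\le F_U(\mathcal L)+\varepsilon\le F(\mathcal L)+\varepsilon+\sum_{i\in\mathcal L}(U_i-\theta_i).$$

In any Slot $s\le t$ of this phase, the loss $\ell_s=F^*-F(\mathcal L)$ therefore satisfies

$$\ell_s\le2s^{-\beta}+\frac c\gamma\sum_{i\in\mathcal L}\sqrt{\frac{\ln t}{T_i(s)+1}},\tag{10}$$

where $T_i(s)$ is the count before Slot $s$ and $c$ is a constant.

The first terms in (10) sum to $O(t^{1-\beta}\ln t)$. The final counts sum to $Mt$, so the second terms sum to $O(\gamma^{-1}\sqrt{MNt\ln t})$ by the Cauchy–Schwarz inequality. The exceptional phases contribute $O(\min\{N,t\})=O(\sqrt{Nt})$. This proves the first bound.

For the second bound, consider a slot with $\ell_s>0$, so that $\ell_s\ge\Delta$. If $\ell_s\le4s^{-\beta}$, then

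$$\ell_s\le\Delta^{1-1/\beta}\ell_s^{1/\beta}=O(\Delta^{1-1/\beta}/s).$$

These slots contribute $O(\Delta^{1-1/\beta}\ln t)$.

Otherwise, charge the slot to a least-sensed channel $i$ of $\mathcal L$. By (10),

$$\Delta\le\ell_s\le\frac{2cM}{\gamma}\sqrt{\frac{\ln t}{T_i(s)+1}}.$$

The slots charged to $i$ have distinct counts, all with $T_i(s)+1\le4c^2M^2\ln t/(\gamma\Delta)^2$. Their losses sum to $O(M^2\ln t/(\gamma^2\Delta))$. Summing over the channels proves the second bound, which absorbs the term $O(N)$ because $\Delta\le K$. ∎

## Appendix E: Proof of Theorem 5

Take $C=\max\{8,5C_1/\delta\}$, and suppose that a $w$-efficient rule satisfies (3) for some $K\ge Cw$.

Given a formula with $n$ clauses, construct the network of Lemma 3. Simulate the rule on it for

$$t=\lceil2^{\delta n/(2w)}\rceil$$

slots, supplying both sensing results and acknowledgments. Accept if any sensed set yields a satisfying assignment.

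All parameters have polynomial bit length. Polynomially many random bits per slot therefore simulate the whole run with total variation error $o(1)$. The running time is $t^w\mathrm{poly}(n)=O(2^{\delta n})$. An unsatisfiable formula is never accepted.

Suppose that the formula is satisfiable and that the event in Lemma 3(b) holds. Given the past and the current sensing results, a sensed-free Channel $i$ is free with probability $v_i$. So no access decision earns more in expectation than choosing the largest values. If $\mathcal M(j)$ is the set sensed in Slot $j$, then

$$R(t)\ge E\Big[\sum_{j=1}^t\big(F^*-F(\mathcal M(j))\big)\Big]\ge t\,2^{-C_1n/K}\,\mathrm{Prob}(\text{reject}),$$

by Lemma 3(a). Combining this with (3) and $\Delta\ge2^{-C_1n/K}$ gives

$$\mathrm{Prob}(\text{reject})\le\mathrm{poly}(n)\Big(2^{(C_1-C\delta/2)n/K}+2^{(C_1/K+C_1/(Cw)-\delta/(2w))n}\Big).$$

The first exponent is negative because $C\delta\ge5C_1$. Since $K\ge Cw$, the second is at most $(2C_1/C-\delta/2)n/w\le-\delta n/(10w)$. Hence the rejection probability tends to zero.

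A satisfiable formula is thus accepted with probability at least $0.9-o(1)$. This contradicts randomized ETH. ∎

## References

[1] Z. Zhang, H. Jiang, P. Tan, and J. Slevinsky, "Channel exploration and exploitation with imperfect spectrum sensing in cognitive radio networks," arXiv:1201.4214, 2012.

[2] L. Lai, H. El Gamal, H. Jiang, and H. V. Poor, "Cognitive medium access: Exploration, exploitation and competition," arXiv:0710.1385, 2007.

[3] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," in *Proc. ICML*, 2013.

[4] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," in *Proc. NIPS*, 2016.

[5] T. Hu and R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320, 2026.

[6] Z. Zhang and H. Jiang, "Cognitive radio with imperfect spectrum sensing: The optimal set of channels to sense," *IEEE Wireless Commun. Lett.*, 2012.

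[7] A. Arefi, "On the optimal set of channels to sense in cognitive radio networks," M.Sc. thesis, University of Alberta, 2015.

[8] H. Chade and L. Smith, "Simultaneous search," *Econometrica*, 2006.

[9] J. Kleinberg and M. Raghu, "Team performance with test scores," arXiv:1506.00147, 2015.

[10] D. Segev and S. Singla, "Efficient approximation schemes for stochastic probing and prophet problems," arXiv:2007.13121, 2020.

[11] Y. Liu, "A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints," arXiv:2609.03685, 2026.

[12] C. Daskalakis and C. Papadimitriou, "Sparse covers for sums of indicators," *Probab. Theory Related Fields*, 2015.

[13] V. Gandikota, B. Ghazi, and E. Grigorescu, "NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem," arXiv:1611.03069, 2016.

[14] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, 1987.

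[15] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," in *Proc. FOCS*, 2000.

[16] T. Jaksch, R. Ortner, and P. Auer, "Near-optimal regret bounds for reinforcement learning," *J. Mach. Learn. Res.*, 2010.

[17] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. System Sci.*, 2001.

[18] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
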